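# The Exact Limit of Asymptotic Optimality in General Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is strongly asymptotically optimal if, with probability 1, the value it forgoes becomes a vanishing fraction of what is still at stake. Cohen, Catt and Hutter showed that this is achievable in all computable environments when rewards are discounted with a bounded horizon. We determine how far their theorem extends. For every bounded Borel utility on infinite percept sequences, we find the exact limiting fraction that a countable class of environments can force an agent to forgo. This fraction is given by a covering property of the utility alone. It never exceeds $1/2$, and every value in $[0,1/2]$ occurs. It is $0$ for continuous utilities and for all win-or-lose goals. It is $1/2$ for the lower long-run average reward, and also for a geometrically discounted sequence of episodes in which an endless episode counts as a draw. The lower bounds hold for stochastic and incomputable agents, and in these examples they use only deterministic computable environments.

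## 1 Introduction

> *"The best is the enemy of the good."* – Voltaire, *La Bégueule*

A learner who has found something good can seldom rule out that something better lies nearby. If it settles, it may miss the better thing. If it never settles, it may lose the good one. We compute the exact price of this dilemma.

In general reinforcement learning, an agent exchanges actions and percepts with an environment that may depend on the whole past. The agent knows only a countable class containing the environment, such as the class of all computable ones. Some mistakes are irreversible, so the agent is compared with an informed agent that takes over from the current history. The difference between their values, divided by the amount still at stake, is the *gap*. Strong asymptotic optimality means that the gap tends to $0$ with probability 1.

Lattimore and Hutter [2011] showed that deterministic policies cannot achieve this for computable discounts. Leike et al. [2016] obtained convergence in mean with Thompson sampling. Cohen, Catt and Hutter [2019] obtained convergence with probability 1 for discounts with a bounded horizon, and tentatively suggested that this assumption cannot be weakened. Kim and Lee [2026] have since given a model-free agent with an $\varepsilon$-version of the guarantee. All these results concern discounted sums.

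Less is known about other objectives. For average reward, Ryabko and Hutter [2008] attain the optimal limiting average when environments allow fast recovery from mistakes, and show that recovery alone is not enough. They attain the optimal upper average in recoverable environments, and compete with a worst-case value in certain non-recoverable ones. Average-reward and $\omega$-regular objectives have been studied in finite MDPs [Křetínský et al., 2018; Le et al., 2024]. Wyeth and Hutter [2025] define Bayes-optimal agents for general continuous utilities. We know of no earlier result that gives the best attainable gap for a general objective.

We attach a number $\kappa(u)$ to each bounded Borel utility $u$, and prove that it is the minimax limiting gap. The following values are among the consequences.

| Utility | Best limiting gap |
|---|---|
| any bounded Borel utility | at most $1/2$ |
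| any upper semicontinuous utility | $0$ |
| any Borel win-or-lose goal | $0$ |
| $\theta\liminf+(1-\theta)\limsup$ of the average reward | $\theta/(1+\theta)$ |
| discounted win-or-lose episodes, endless play scoring $\theta$ | $\min\{\theta,1-\theta\}$ |

The second row includes every summable discount, so the obstacle is not the growth of the horizon. The obstacle is an endless succession of outcomes, each too poor to settle for and too good to give up. Our lower bound extracts such a succession whenever a certain covering condition fails. Our agent shows that there is no other obstacle.

Several ingredients are borrowed. Expeditions that may be abandoned at any step come from Cohen et al. [2019]. Hiding a reward where the agent has stopped looking is the method of Lattimore and Hutter [2011]. Cycling through attempts resembles the upper-average policy of Ryabko and Hutter [2008], and replacing a plan once it has become poor is the reset technique from stochastic games [Gimbert and Kelmendi, 2023]. Our tree construction follows the proof of the open dihypergraph dichotomy [Carroy et al., 2018], which generalizes a theorem of Kechris, Louveau and Woodin [1987]. When the stakes do not vanish, a zero limiting gap is essentially the *equalizing* property of Dubins and Savage [1965].

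Section 2 sets up notation and defines $\kappa$. Section 3 describes the agent. Section 4 proves the matching upper and lower bounds, and Section 5 works out the last two rows of the table. Appendix A lists the notation, and Appendix B proves the lemmas.

## 2 Notation

The action set $\mathcal A$ is finite, with at least two elements. The percept set is $\mathcal E=\mathcal O\times\mathcal R$, with $\mathcal O$ finite and $\mathcal R=[0,1]\cap\mathbb Q$. A history $h_{<t}$ consists of $t-1$ action–percept pairs. We write $h\sqsubseteq h'$ for "prefix" and $h\sqsubset h'$ for "proper prefix". A policy $\pi$ and an environment $\nu$, both possibly stochastic, induce a measure $\mathrm P^\pi_\nu$ on infinite histories. Running them from $h$ gives $\mathrm P^\pi_\nu(\cdot\mid h)$.

The *outcome* $x\in\mathcal E^\infty$ is the infinite percept sequence. We write $[h]$ for the set of outcomes that begin with the percepts of $h$, and likewise $[x_{<t}]$. These cylinders generate the topology. A *utility* is a Borel function $u:\mathcal E^\infty\to[0,1]$. Define
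$$U^\pi_\nu(h):=\mathbb E^\pi_\nu[u\mid h],\qquad U^*_\nu(h):=\sup_\pi U^\pi_\nu(h),\qquad \Gamma(h):=\sup_{[h]}u-\inf_{[h]}u .$$
We call $\Gamma(h)$ the *stake*, and write $\Gamma_t:=\Gamma(h_{<t})$. The normalized value, and the gap in the true environment $\mu$, are
$$V^\pi_\nu(h):=\frac{U^\pi_\nu(h)-\inf_{[h]}u}{\Gamma(h)},\qquad \Delta_t:=V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t}).$$
Here $V^*_\nu:=\sup_\pi V^\pi_\nu$, and $V:=0$ if the stake is $0$. For $u=\sum_k\gamma_kr_k$ with $\sum_k\gamma_k=1$, we have $\Gamma_t=\sum_{k\ge t}\gamma_k$, and $V$ is exactly the value used by Cohen et al. [2019].

For an outcome $q$ and any set $F\subseteq\mathcal E^\infty$, the following monotone limits exist, with $\inf\emptyset=\infty$:
$$\Gamma(q):=\lim_t\Gamma(q_{<t}),\qquad u^+(q):=\lim_t\sup_{[q_{<t}]}u,\qquad u_F(q):=\lim_t\inf_{F\cap[q_{<t}]}u .$$
Put $u^-:=u_{\mathcal E^\infty}$, so that $\Gamma(q)=u^+(q)-u^-(q)$.

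**Definition 1.** Let $g\ge0$.

- An outcome $q$ is *$g$-improvable* if $u^+(q)-u(q)>g\,\Gamma(q)$. These outcomes form a Borel set $N_g$, and each has $\Gamma(q)>0$.
- A set $F$ is *$(g,\delta)$-safe* if $u(q)\le u_F(q)+\delta\,\Gamma(q)$ for every $q\in N_g$.
- The utility is *$g$-tame* if, for every $\delta>g$, countably many $(g,\delta)$-safe sets cover $\mathcal E^\infty$.

Finally, $\kappa(u):=\inf\{g:u\text{ is }g\text{-tame}\}$.

An agent aiming for gap $g$ cannot simply settle on an improvable outcome, since something much better may remain available forever. Safety says that if it gives up such an outcome late and ends up in $F$, it loses at most about a fraction $\delta$ of the stake.

Given a countable class $\mathcal M$, fix a positive prior $w$, with posterior $w(\nu\mid h)$ and mixture environment $\xi$. Thus $\mathrm P^\pi_\xi(\cdot\mid h)=\sum_\nu w(\nu\mid h)\mathrm P^\pi_\nu(\cdot\mid h)$. We ignore histories that are impossible under $\xi$. We use five standard facts.

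**(F1)** For any utility, deterministic policies suffice in the supremum defining $U^*_\nu(h)$. Under any policy, $U^*_\xi(h_{<t})$ is a bounded $\xi$-supermartingale, and so converges almost surely.

**(F2)** Every $\mathrm P^\pi_\xi$-null event is $\mathrm P^\pi_\mu$-null for $\mu\in\mathcal M$. Each $w(\nu\mid h_{<t})$ converges $\mathrm P^\pi_\xi$-a.s., and $\inf_t w(\mu\mid h_{<t})>0$ holds $\mathrm P^\pi_\mu$-a.s.

**(F3)** Lévy's theorem states that $\mathbb E[K\mid h_{<t}]\to\mathbb E[K\mid h_{1:\infty}]$ a.s. for bounded $K$. Applying it to $\sup_{s\ge m}K_s$ shows that any uniformly bounded random variables $K_t$ satisfy
$$\limsup_t\mathbb E[K_t\mid h_{<t}]\le\mathbb E[\limsup_tK_t\mid h_{1:\infty}]\quad\text{a.s.}$$

**(F4)** The total variation distance between $\mathrm P^\pi_\mu(\cdot\mid h_{<t})$ and $\mathrm P^\pi_\xi(\cdot\mid h_{<t})$ tends to $0$, $\mathrm P^\pi_\mu$-a.s. [Blackwell and Dubins, 1962].

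**(F5)** Let $\sigma$ be deterministic. On the infinite histories that extend $h$ and then agree with $\sigma$ forever, $\mathrm P^\pi_\xi\le \mathrm P^\sigma_\xi(\cdot\mid h)$. So almost sure properties of $\sigma$ hold almost surely on that event.

## 3 Discontented Reinforcement Learner

Suppose $u$ is $g$-tame. Our agent has three activities. It exploits by following *plans*, it tests rival environments on *expeditions*, and it avoids settling on improvable outcomes by *escapes*. Every policy chosen below is fixed once and for all as a function of the stated data.

Write $Y(h):=U^*_\xi(h)$ and $Y_t:=Y(h_{<t})$. The *cost* of an action is
$$d(h,a):=Y(h)-\sum_e\xi(e\mid ha)\,Y(hae)\ \ge 0 .$$
When $\Gamma(h)>0$, the *level* of $h$ is $n(h):=\lfloor\log_2(1/\Gamma(h))\rfloor$. Levels never decrease along a history.

The *plan* at $h=h_{<t}$ is a deterministic policy $\sigma_h$ with
$$Y(h)-U^{\sigma_h}_\xi(h)\le 2^{-t}\,\Gamma(h)^2. \tag{1}$$

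A *type* is a pair $(\nu,\varepsilon)$ with $\nu\in\mathcal M$ and $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. Number the types $i=1,2,\dots$. A history $h$ is an *opportunity* of type $(\nu,\varepsilon)$ if $\Gamma(h)>0$, $w(\nu\mid h)>0$, and
$$U^*_\nu(h)-Y(h)>\varepsilon\,\Gamma(h).$$
At an opportunity, $\nu$ can be tested at bounded cost, however many timesteps the test takes.

**Lemma 2.** *At an opportunity $h$ of type $(\nu,\varepsilon)$, there are a deterministic policy $\tau$ and a finite prefix-free set $B$ of proper extensions of $h$ with $\mathrm P^\tau_\xi(B\mid h)\ge\varepsilon/8$, such that every $b\in B$ satisfies:*

1. $w(\nu\mid b)\le(1-\varepsilon/4)\,w(\nu\mid h)$;
2. $\Gamma(h')\ge\varepsilon\Gamma(h)/2$ *whenever* $h\sqsubseteq h'\sqsubset b$;
3. $\sum_{h\sqsubseteq h'\sqsubset b}d(h',\tau(h'))/\Gamma(h')\le32/\varepsilon^2$.

**Definition 3.** Type $i$ is *triggered* at its first opportunity in each level. The *expedition* for its $\ell$th trigger follows the policy $\tau$ of Lemma 2. It expires once the history is as long as the longest member of $B$. Its *impatience* is $\lambda:=2^i\sqrt{\ln(\ell+2)}$.

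By tameness, there is a list $(F_j,\delta_j)_{j\ge0}$ in which each $F_j$ is $(g,\delta_j)$-safe and
$$\inf\{\delta_j:x\in F_j\}=g\quad\text{for every outcome }x. \tag{2}$$
This list yields the escapes.

**Lemma 4.** *For every history $h$ there is a deterministic policy $\chi_h$, the escape from $h$, with the following property $\mathrm P^{\chi_h}_\xi(\cdot\mid h)$-a.s. Every $\nu\in\mathcal M$ with $\lim_tw(\nu\mid h_{<t})>0$ satisfies*
$$\limsup_tU^*_\nu(h_{<t})\le u(x)+g\,\Gamma(x). \tag{3}$$

Inequality (3) holds automatically if $x\notin N_g$, because its left side is at most $u^+(x)$.

Lemma 4 says nothing about the gap if the stake tends to $0$. An escape may be very expensive along the way, so the agent uses one only when $Y$ is not much above the *floor*
$$L(h):=\min_{j\le n(h)}\Big(\inf_{F_j\cap[h]}u+\delta_j\Gamma(h)\Big)\in[0,\infty].$$
The definition gives
$$L(h)\le u(x)+\delta_j\Gamma(h)\quad\text{if }x\in F_j\cap[h]\text{ and }j\le n(h). \tag{4}$$
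Along an outcome $x\in N_g$ the level is eventually constant. So $L(x_{<t})$ converges, and safety gives
$$\lim_tL(x_{<t})\ge u(x)\quad\text{for }x\in N_g. \tag{5}$$

**Algorithm 1: the policy $\pi^\dagger$.** The agent has at most one current activity, and starting a new one discards the old. At a history $h$ with $\Gamma(h)=0$, it acts arbitrarily. Otherwise it runs the following steps until an action has been played.

1. For each type $i$ triggered at $h$, start its expedition with probability $2^{-i-1}$. These events are mutually exclusive.
2. End the current expedition if it has expired. If one is still running, play $\tau(h)$ with probability $\exp(-\lambda\,d(h,\tau(h))/\Gamma(h))$, and otherwise *abort* it.
3. If an escape is running and $Y(h)>L(h)+3\Gamma(h)^2$, end it. If none is running and $Y(h)\le L(h)+2\Gamma(h)^2$, start $\chi_h$. If one is now running, play its action.
4. If there is no current plan, or the current plan $\sigma$ has $Y(h)-U^\sigma_\xi(h)>\Gamma(h)^2$, adopt $\sigma_h$. Play the current plan's action.

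The conditional law of the action given the history does not depend on the environment. The algorithm therefore defines an ordinary stochastic policy, with the same law on histories.

Step 2 makes the risk of abortion depend on the cost incurred, and not on the time elapsed. The expected remaining cost of an expedition is then at most $\Gamma(h)/\lambda$. Meanwhile, its chance of success decays so slowly in $\ell$ that it is not summable.

## 4 The Asymptotic Optimality Gap

We state the main theorem, give its immediate consequences, and then prove it.

**Theorem 5 (Exact Gap).** *Let $u$ be a utility and let $g\ge0$.*

**(a)** *If $u$ is $g$-tame, then for every countable class $\mathcal M$, the policy $\pi^\dagger$ satisfies*
$$\limsup_t\Delta_t\le g\quad\text{with }\mathrm P^{\pi^\dagger}_\mu\text{-probability }1,\text{ for every }\mu\in\mathcal M.$$

**(b)** *If $u$ is not $g$-tame, there is a countable class $\mathcal M$ of deterministic environments such that, for every policy $\pi$ and every $\varepsilon>0$, some $\mu\in\mathcal M$ has*
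$$\mathrm P^\pi_\mu\big(\limsup_t\Delta_t>g\big)\ge1-\varepsilon .$$

Thus $\kappa(u)$ is the minimax limiting gap. In particular, strong asymptotic optimality is achievable in every countable class if and only if $u$ is $0$-tame.

**Corollary 6.** *For every utility and countable class, some policy has $\limsup_t\Delta_t\le1/2$ almost surely throughout the class. If the utility is upper semicontinuous or takes only two values, some policy is strongly asymptotically optimal.*

*Proof.* If $q\in N_{1/2}$, then $u(q)-u^-(q)<\Gamma(q)/2$. So $\mathcal E^\infty$ itself is $(\frac12,\delta)$-safe for all $\delta>\frac12$. If $u$ is upper semicontinuous, then $N_0$ is empty. If $u$ takes two values, then every $q\in N_0$ has the smaller one, so $\mathcal E^\infty$ is $(0,\delta)$-safe for all $\delta>0$. ∎

Part (a) rests on three lemmas, in which "a.s." refers to Algorithm 1 running in $\xi$. The first says that an environment cannot keep promising more than the mixture and remain credible.

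**Lemma 7.** *A.s., if type $(\nu,\varepsilon)$ is triggered infinitely often, then $w(\nu\mid h_{<t})\to0$.*

The second bounds the agent's loss when the stake vanishes.

**Lemma 8.** *A.s., if $\Gamma_t>0$ for all $t$ and $\Gamma_t\to0$, then*
$$\limsup_t\ \big(Y_t-U^{\pi^\dagger}_\xi(h_{<t})\big)/\Gamma_t\le g .$$

The third deals with improvable outcomes.

**Lemma 9.** *A.s., if $x\in N_g$, then the agent follows a single escape from some time on.*

*Proof of Theorem 5(a).* By (F2), the three lemmas also hold $\mathrm P^{\pi^\dagger}_\mu$-a.s. If the stake ever equals $0$, then $\Delta_t=0$ from that time on.

Suppose $\Gamma(x)>0$. If $x\notin N_g$, then (3) holds for $\mu$ automatically. If $x\in N_g$, it holds by Lemmas 9 and 4, together with (F5) and (F2). Lévy's theorem gives $U^{\pi^\dagger}_\mu(h_{<t})\to u(x)$. Dividing by $\Gamma_t\to\Gamma(x)$ gives the claim.

Finally, suppose $0<\Gamma_t\to0$. Omitting the argument $h_{<t}$,
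$$\Delta_t=\underbrace{\frac{U^*_\mu-Y_t}{\Gamma_t}}_{(\mathrm i)}+\underbrace{\frac{Y_t-U^{\pi^\dagger}_\xi}{\Gamma_t}}_{(\mathrm{ii})}+\underbrace{\frac{U^{\pi^\dagger}_\xi-U^{\pi^\dagger}_\mu}{\Gamma_t}}_{(\mathrm{iii})}.$$
By Lemma 7 and (F2), each type $(\mu,\varepsilon)$ is triggered finitely often. Each level lasts a finite time, and every level with an opportunity contains a trigger. So the type has finitely many opportunities, and (i) has limit superior at most $0$. Lemma 8 bounds the limit superior of (ii) by $g$. The absolute value of (iii) is at most the total variation distance in (F4), which tends to $0$. ∎

For part (b), we turn the failure of tameness into a tree of improvable outcomes, in which giving up all those on a branch is worse than settling on any one of them. A *node* $v$ is a finite string of positive integers, and its children are $v1,v2,\dots$. A *branch* is an infinite such string.

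**Lemma 10.** *If $u$ is not $g$-tame, there are $\delta'>g$, an outcome $q_v\in N_g$ and a time $t_v$ for each node $v$ (with $t_\emptyset=0$), and an outcome $x_\alpha$ for each branch $\alpha$, such that:*

1. $t_v<t_{v1}<t_{v2}<\cdots$;
2. *$q_{vn}$ agrees with $q_v$ before time $t_{vn}$, and so does $x_\alpha$ whenever $\alpha$ extends $vn$;*
3. *$u(x_\alpha)\le u(q_v)-\delta'\,\Gamma\big((q_v)_{<t_{v1}}\big)$ whenever $\alpha$ extends $v$.*

*Proof of Theorem 5(b).* Call one action *leave* and the others *stay*. The environment $\nu_0$ keeps a current node $v$, initially $\emptyset$. Playing leave at time $t_{vn}$ changes the node to $vn$, and nothing else changes it. After the action at time $t$, the environment emits the $t$th percept of the current node's outcome. By property 2, the percepts so far always form a prefix of that outcome. The agent either *settles* at a node $v$ and gets $q_v$, or follows a branch $\alpha$ and gets $x_\alpha$.

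For a finite set $J$ of nodes and a time $T$, let $\nu_{J,T}$ behave like $\nu_0$ with one exception. Moving out of a node $v\in J$ at a time $t\ge T$ hits a *jackpot*. The environment then completes the percept sequence to a fixed $y\in[(q_v)_{<t}]$ with $u(y)\ge u^+(q_v)-1/t$. Let $\mathcal M$ be the countable class of all $\nu_{J,T}$.

Fix $\pi$ and $\varepsilon$, and run $\pi$ in $\nu_0$. Choose $J$ so that settling outside $J$ has probability below $\varepsilon/2$. Each node is left at most once, so we can then choose $T$ so that moving out of a node of $J$ at a time $t\ge T$ has probability below $\varepsilon/2$.

Put $\mu:=\nu_{J,T}$. The measures $\mathrm P^\pi_\mu$ and $\mathrm P^\pi_{\nu_0}$ agree on histories with no such move. Hence, with $\mathrm P^\pi_\mu$-probability at least $1-\varepsilon$, no jackpot occurs and one of two cases holds.

*Case 1: the agent settles at some $v\in J$.* Arbitrarily late jackpots remain available, so eventually $U^*_\mu(h_{<t})\ge u^+(q_v)$. By Lévy's theorem, $U^\pi_\mu(h_{<t})\to u(q_v)$ a.s. Therefore
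$$\liminf_t\Delta_t\ge\frac{u^+(q_v)-u(q_v)}{\Gamma(q_v)}>g .$$

*Case 2: the agent follows a branch.* Call this event $D$. Take a node $v$ on the branch and put $t=t_{v1}$. After $h_{<t}$ the current node is $v$, so staying forever shows that $U^*_\mu(h_{<t})\ge u(q_v)$. Continuations in $D$ have utility at most $u(q_v)-\delta'\Gamma_t$, and all others have utility at most $u(q_v)+\Gamma_t$. So
$$\Delta_t\ge\delta'\,\mathrm P^\pi_\mu(D\mid h_{<t})-\mathrm P^\pi_\mu(D^c\mid h_{<t}).$$
This holds at infinitely many times, and the right side tends to $\delta'>g$ a.s. on $D$. ∎

## 5 Exact Gaps in Computable Environments

The class in Theorem 5(b) need not consist of computable environments. For two natural families of utilities, we now compute $\kappa$ and show that computable environments already force it. Fix $\theta\in[0,1]$.

For *average reward*, let $\bar r_t:=\frac1t\sum_{k\le t}r_k$ and
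$$u^{\rm av}_\theta:=\theta\liminf_t\bar r_t+(1-\theta)\limsup_t\bar r_t .$$

For *discounted episodes*, reward $1$ ends the current episode with a win, reward $0$ ends it with a loss, and any other reward continues it. Let $z_n\in\{0,1\}$ be the result of episode $n$. If some episode never ends, put $z_n:=\theta$ for that episode and all later ones. For a fixed $\gamma\in(0,1)$, let
$$u^{\rm ep}_\theta:=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}z_n .$$
Up to an affine change, $\theta=1/2$ is the usual scoring of $+1$ for a win, $-1$ for a loss, and $0$ otherwise.

**Theorem 11.** *We have*
$$\kappa(u^{\rm av}_\theta)=\frac{\theta}{1+\theta},\qquad\kappa(u^{\rm ep}_\theta)=\min\{\theta,1-\theta\},$$
*and both infima are attained. For either utility $u$, every policy $\pi$ and every $\varepsilon>0$, some deterministic computable environment $\mu$ has*
$$\mathrm P^\pi_\mu\big(\liminf_t\Delta_t\ge\kappa(u)-\varepsilon\big)\ge1-\varepsilon .$$

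*Proof.* For each family we prove tameness at the claimed value, and the lower bound with that value in place of $\kappa(u)$. Theorem 5(a) then excludes tameness at any smaller value.

*Average reward, upper bound.* Here $\Gamma\equiv1$ and $u^+\equiv1$. Put $g=\theta/(1+\theta)$, so that $N_g=\{u<1/(1+\theta)\}$. Fix $\eta>0$. The sets
$$F_{c,n}:=\{x:\ \bar r_t\le c\text{ for all }t\ge n,\ \ \limsup_t\bar r_t\ge c-\eta\},\qquad c\in\mathbb Q,\ n\ge1,$$
cover $\mathcal E^\infty$. Let $F=F_{c,n}$ and $q\in N_g$. If $q$ is outside the closure of $F$, then $u_F(q)=\infty$. Otherwise $u(q)\le c$, while $u\ge(1-\theta)c-\eta$ on $F$. So
$$u(q)-u_F(q)\le\theta\,u(q)+\eta\le g+\eta,$$
and $F$ is $(g,g+\eta)$-safe.

*Average reward, lower bound.* Take a rational $b\in(0,1)$ within $\varepsilon/2$ of $1/(1+\theta)$, and a rational $\eta\in(0,\varepsilon/2)$. In $\nu_0$, stay pays $b$ and leave pays $0$. The environment $\nu_{k,T}$ adds a jackpot: if $\bar r_t>\eta$ for all $t\in[k,T]$, and later $\bar r_t\le\eta$, then every subsequent reward is $1$.

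The events $D_k:=\{\bar r_t>\eta\text{ for all }t\ge k\}$ increase with $k$. Under $\mathrm P^\pi_{\nu_0}$, choose $k$ so that $(\bigcup_jD_j)\setminus D_k$ has probability below $\varepsilon/2$. The jackpot conditions decrease to the empty event as $T$ grows, so choose $T$ to make their probability below $\varepsilon/2$.

In $\mu=\nu_{k,T}$, with probability at least $1-\varepsilon$, there is no jackpot and either $D_k$ holds or no $D_j$ does. In the first case, $U^*_\mu(h_{<t})=1$ for all $t>T$, while $u\le b$. In the second, $U^*_\mu(h_{<t})\ge b$ for all $t$, while $u\le\eta+(1-\theta)b$. By Lévy's theorem,
$$\liminf_t\Delta_t\ge\min\{1-b,\ \theta b-\eta\}\ge g-\varepsilon .$$

*Episodes, upper bound.* After $n$ completed episodes the stake is $\gamma^n$. An outcome with infinitely many episodes therefore has stake $0$ and is not improvable. Every other outcome $q$ has
$$u^+(q)-u(q)=(1-\theta)\Gamma(q),\qquad u(q)-u^-(q)=\theta\,\Gamma(q).$$
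So $N_{1-\theta}$ is empty, and $\mathcal E^\infty$ is $(\theta,\delta)$-safe for all $\delta>\theta$.

*Episodes, lower bound.* In $\nu_0$, stay continues the episode and leave loses it. In $\nu_{k,T}$, leaving one of the first $k$ episodes at a time $t\ge T$ is a jackpot: that reward and all later ones are $1$. Under $\mathrm P^\pi_{\nu_0}$, choose $k$ so that staying forever in an episode after the $k$th has probability below $\varepsilon/2$. Then choose $T$ so that the jackpot condition has probability below $\varepsilon/2$.

In $\mu=\nu_{k,T}$, with probability at least $1-\varepsilon$, the agent either stays forever in one of the first $k$ episodes, or plays infinitely many episodes and loses them all. In the first case, $V^*_\mu=1$ eventually and $V^\pi_\mu\to\theta$. On the second event, say $D$, we have $V^*_\mu\ge\theta$ at all times, while $V^\pi_\mu(h_{<t})\le\mathrm P^\pi_\mu(D^c\mid h_{<t})\to0$ a.s. ∎

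These lower bounds concern the limit inferior. When $\kappa>0$, they therefore also rule out convergence of the gap to $0$ in mean or in Cesàro average.

The episodic obstruction needs infinitely many episodes. If only the first $n$ count, then $\mathcal E^\infty$ is a countable union of closed sets on which $u$ is constant. Such sets are safe, so the best gap is $0$ for every $n$. Yet with $\theta=1/2$ it is $1/2$ for the infinite sequence, however small $\gamma$ is.

## 6 Conclusion

Strong asymptotic optimality extends from bounded-horizon discounting to exactly the $0$-tame utilities. For every bounded Borel utility the best limiting gap is $\kappa(u)$, and it is at most half of what is at stake. The lower average reward and discounted episodes with draws are as hard as any objective can be.

Our agent is not computable in general, and we give no convergence rate. Two questions seem worth pursuing. The first is which effectively described utilities admit a lower-bound class of computable environments, as those in Section 5 do. The second is whether $\kappa(u)$ can be calculated from a finite automaton describing $u$.

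## Appendix A: Quick Reference

| Symbol | Meaning |
|---|---|
| $x$, $q$ | outcomes; in probability statements, $x$ is the realized one |
| $U$, $V$, $\Delta_t$ | expected utility, normalized value, gap |
| $\Gamma(h)$, $n(h)$ | stake and level |
| $u^+(q)$, $u_F(q)$ | best utility near $q$; worst utility near $q$ within $F$ |
| $N_g$ | the $g$-improvable outcomes |
| $Y$, $d$ | Bayes-optimal expected utility; cost of an action |
| $\sigma_h$, $\tau$, $\chi_h$ | plan, expedition policy, escape |
| $\lambda$, $L$ | impatience; floor |

## Appendix B: Proofs of Lemmas

### Proof of Lemma 2

Write $\Gamma=\Gamma(h)$. By (F1), choose a deterministic $\tau$ with
$$U^\tau_\nu(h)>Y(h)+\varepsilon\Gamma\ge U^\tau_\xi(h)+\varepsilon\Gamma .$$
Put $P=\mathrm P^\tau_\nu(\cdot\mid h)$ and $Q=\mathrm P^\tau_\xi(\cdot\mid h)$. Let $T\le\infty$ be the first time with $\Gamma_T<\varepsilon\Gamma/2$. Define $\tilde u:=\inf_{[h_{<T}]}u$ if $T<\infty$, and $\tilde u:=u$ otherwise. Then $0\le u-\tilde u\le\varepsilon\Gamma/2$. Moreover, $\tilde u$ is determined by the history stopped at $T$ and lies in an interval of length $\Gamma$.

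The ratio $Z_k:=w(\nu\mid h_{<k})/w(\nu\mid h)$ is the density of $P$ with respect to $Q$ on $h_{<k}$. It is a bounded $Q$-martingale, so $Z_T$, with $Z_\infty:=\lim_kZ_k$, is the density on the stopped history. Hence
$$\frac{\varepsilon\Gamma}2<\mathbb E_P\tilde u-\mathbb E_Q\tilde u=\mathbb E_Q\Big[(1-Z_T)\big(\sup_{[h]}u-\tilde u\big)\Big]\le\Gamma\,\mathbb E_Q(1-Z_T)^+ .$$
It follows that $Q(Z_T<1-\varepsilon/4)>\varepsilon/4$. On this event there is a finite first time $k\le T$ with $Z_k<1-\varepsilon/4$. The resulting histories $h_{<k}$ form a prefix-free set of proper extensions of $h$, and they satisfy properties 1 and 2.

The expected total cost under $Q$ is $Y(h)-\mathbb E_Q\lim_kY_k\le\Gamma$. By Markov's inequality, the total cost exceeds $16\Gamma/\varepsilon$ with probability at most $\varepsilon/16$. Discard the histories whose accumulated cost exceeds that amount. The rest have probability above $3\varepsilon/16$, and by property 2 they satisfy property 3. Let $B$ be a finite subset of probability at least $\varepsilon/8$. ∎

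### Proof of Lemma 4

Let $S$ be the complement of $N_g$. For $j\ge0$ and rational $c$, let $O_{j,c}$ be the complement of the closure of $F_j\cap\{u<c\}$. The *targets* are $S$ and the open sets $O_{j,c}$. For a target $W$, put
$$p_W(h'):=\sup_\pi\mathrm P^\pi_\xi(x\in W\mid h').$$

The policy $\chi_h$ makes successive attempts, following a list in which each target appears infinitely often. An attempt at $W$ from $h'$, with $p=p_W(h')$, proceeds as follows.

- If $p=0$, play one fixed action.
- If $p>0$ and the target is $O_{j,c}$, follow a deterministic policy for a fixed positive number of steps. Choose both so that the resulting history $h''$ has $[h'']\subseteq W$ with probability at least $p/2$. This is possible because $W$ is open.
- If $p>0$ and the target is $S$, choose a deterministic $\sigma$ with $\mathrm P^\sigma_\xi(S\mid h')\ge p/2$. Follow it until reaching a history $h''$ with $\mathrm P^\sigma_\xi(S\mid h'')<p/4$, or forever if there is none.

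In the last case, $p/2\le\Pr(\text{the attempt never ends})+p/4$. If it never ends, then $x\in S$ a.s., by Lévy's theorem. Thus at the start of every attempt,
$$\mathrm P^{\chi_h}_\xi(x\in W\mid h')\ge p_W(h')/4. \tag{6}$$

Inequality (3) is automatic for $x\in S$, so suppose $x\notin S$. Then a.s. all attempts end, and each target is attempted infinitely often. For any target $W$ with $x\notin W$, the left side of (6) tends to $0$ by Lévy's theorem. So $p_W(h_{<t})\to0$ along a subsequence. By (F1) the whole sequence converges, so it too tends to $0$.

Choose $j$ with $x\in F_j$ and a rational $c>u(x)$. Then $x\notin O:=O_{j,c}$. Any $q\in[h_{<t}]$ outside $S\cup O$ lies in $N_g$ and has $u_{F_j}(q)\le c$. Safety gives $u(q)\le c+\delta_j\Gamma_t$. Since $\mathrm P^\pi_\nu(\cdot\mid h')\le\mathrm P^\pi_\xi(\cdot\mid h')/w(\nu\mid h')$ for every $\pi$,
$$U^*_\nu(h_{<t})\le c+\delta_j\Gamma_t+\frac{p_S(h_{<t})+p_O(h_{<t})}{w(\nu\mid h_{<t})}.$$
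Let $t\to\infty$, then let $c\downarrow u(x)$, and finally apply (2). ∎

### Proof of Lemma 7

Let $(\nu,\varepsilon)$ be type $i$, and let $T_\ell$ be the time of its $\ell$th trigger. Let $A_\ell$ be the event that $T_\ell<\infty$ and the history passes through the set $B$ attached to $h=h_{<T_\ell}$. Put $m:=\lceil\log_2(2/\varepsilon)\rceil+1$. By property 2 of Lemma 2, if $h\sqsubseteq h'\sqsubset b\in B$, then $n(h)\le n(h')<n(h)+m$.

Condition on $h$ and on all earlier coin flips, and fix $b\in B$. Along $b$, the agent follows $\tau$ if three things happen.

- *The expedition starts.* This has probability $2^{-i-1}$.
- *No other expedition replaces it.* Within one level, the starting probabilities sum to at most $\sum_j2^{-j-1}=1/2$. So this contributes a factor of at least $2^{-m}$.
- *It is not aborted.* By property 3, this contributes a factor of at least $\exp(-32\lambda/\varepsilon^2)$.

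Multiply by $\mathrm P^\tau_\xi(b\mid h)$ and sum over $b$. The conditional probability of $A_\ell$ is then at least
$$p_\ell:=\frac\varepsilon8\,2^{-i-1-m}\exp\!\Big(-2^{i+5}\varepsilon^{-2}\sqrt{\ln(\ell+2)}\Big).$$
Since $p_\ell=\ell^{-o(1)}$, we have $\sum_jp_{mj}=\infty$.

If $T_{\ell+m}$ is finite, the level at that time is at least $n(h)+m$, so $A_\ell$ has been decided by then. Conditioning successively at the times $T_{mj}$ gives, for every $J\ge1$,
$$\Pr\big(\text{all }T_\ell<\infty,\text{ and }A_{mj}\text{ fails for all }j\ge J\big)\le\prod_{j\ge J}(1-p_{mj})=0 .$$
So infinitely many triggers a.s. imply infinitely many $A_\ell$. By property 1, the convergent sequence $w(\nu\mid h_{<t})$ then shrinks by the factor $1-\varepsilon/4$ over arbitrarily late intervals. Its limit must be $0$. ∎

### Proof of Lemma 8

Fix a time $t$ with $\Gamma_t>0$. Write $\mathbb E_t$ for expectation given $h_{<t}$, and $d_k:=d(h_{<k},a_k)$. Let $\rho\le\infty$ be the first time $k\ge t$ at which an escape action is played, and put $Y_\infty:=\lim_kY_k$.

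The process $Y_k+\sum_{t\le l<k}d_l$ is a martingale for the filtration generated by $h_{<k}$ and the coin flips through time $k$. The time $\rho$ is a stopping time for this filtration. Optional stopping, followed by bounded and monotone convergence, gives
$$Y_t-U^{\pi^\dagger}_\xi(h_{<t})=\mathbb E_t\sum_{t\le k<\rho}d_k+\mathbb E_t[Y_\rho-u]. \tag{7}$$
Actions at stake $0$ cost nothing, so only plans and expeditions contribute to the sum.

*Plans.* Following $\sigma$ from $h$, for any random length of time, has expected total cost at most $Y(h)-U^\sigma_\xi(h)$. Indeed, costs are nonnegative, and following $\sigma$ forever costs $Y(h)-\mathbb E^\sigma_\xi[Y_\infty\mid h]$, where $Y_k\ge U^\sigma_\xi(h_{<k})$ for all $k$.

By step 4, a plan played at time $t$ therefore contributes at most $\Gamma_t^2$. By (1), a plan adopted at time $s>t$ contributes at most $2^{-s}\Gamma_t^2$. The total is at most $2\Gamma_t^2$.

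*Expeditions.* Suppose step 2 considers an action of cost $d$ at time $k$, and put $z=\lambda d/\Gamma_k$. The expected cost incurred in that step is
$$d\,e^{-z}=\frac{\Gamma_k}\lambda\,ze^{-z}\le\frac{\Gamma_k}\lambda\,(1-e^{-z}).$$
The last factor is the probability of aborting. So expeditions contribute at most $\Gamma_t\,\mathbb E_tR_t$, where
$$R_t:=\frac1{\Gamma_t}\sum_{k\ge t:\ \text{abort at }k}\frac{\Gamma_k}{\lambda_k}$$
and $\lambda_k$ is the impatience of the aborted expedition.

Consider the expeditions of type $i$ in this sum. At most one began before $t$. Of the others, at most one began in each level $n(h_{<t})+j$, for $j\ge0$. For $j\ge1$, the stake from that level on is at most $2^{1-j}\Gamma_t$. The stakes at which these expeditions abort therefore sum to at most $4\Gamma_t$.

Let $m_i(t)$ be the largest value of $1/\sqrt{\ln(\ell+2)}$ among these expeditions, or $0$ if there are none. Then
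$$R_t\le4\sum_i2^{-i}m_i(t).$$
We have $m_i(t)\le1$. Also $m_i(t)\to0$, because each trigger number $\ell$ is used at most once. Hence $R_t\le4$ and $R_t\to0$ on every run.

*The last term of (7).* Put $K_t:=(Y_\rho-u)/\Gamma_t\in[-1,1]$, where $\rho$ depends on $t$. Consider a run with $0<\Gamma_t\to0$, and choose $j$ with $x\in F_j$. For large $t$ we have $j\le n(h_{<t})$. If $\rho=\infty$, then $Y_\rho=u(x)$, because $|Y_k-u(x)|\le\Gamma_k$. If $\rho<\infty$, then step 3 and (4) give
$$Y_\rho\le L(h_{<\rho})+3\Gamma_\rho^2\le u(x)+\delta_j\Gamma_t+3\Gamma_t^2 .$$
By (2), $\limsup_tK_t\le g$ on every such run.

Set $R_t=K_t=0$ when $\Gamma_t=0$. Whenever $\Gamma_t>0$, equation (7) now yields
$$\big(Y_t-U^{\pi^\dagger}_\xi(h_{<t})\big)/\Gamma_t\le2\Gamma_t+\mathbb E_t[R_t+K_t].$$
The event $\{0<\Gamma_t\to0\}$ is determined by $h_{1:\infty}$, so (F3) completes the proof. ∎

### Proof of Lemma 9

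Let $x\in N_g$. Then $\Gamma(x)>0$, so only finitely many levels are visited. The expected number of expeditions started in any given level is at most $1/2$, and each expedition expires. So a.s. no expedition runs after some finite time.

The quantity $(Y_t-L(h_{<t}))/\Gamma_t^2$ converges a.s., possibly to $-\infty$. It therefore cannot be both at most $2$ infinitely often and above $3$ infinitely often. By step 3, either one escape lasts forever, or from some time on the agent follows only plans. We show that the second possibility has probability $0$.

Let $\sigma$ be a plan adopted at time $s$. While it is followed, $Y_k-U^\sigma_\xi(h_{<k})$ is a nonnegative supermartingale, and by (1) it starts at no more than $2^{-s}$. Fix a rational $c>0$. By the maximal inequality, step 4 replaces this plan at a history of stake at least $c$ with probability at most $2^{-s}/c^2$. These probabilities are summable in $s$. By the Borel–Cantelli lemma, only finitely many such replacements occur a.s.

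Since $\Gamma(x)>0$, in the second possibility a single plan $\sigma$ is therefore followed forever. By Lévy's theorem and (F5), $U^\sigma_\xi(h_{<t})\to u(x)$. Step 4 and (5) now give
$$\lim_tY_t\le u(x)+\Gamma(x)^2\le\lim_tL(h_{<t})+\Gamma(x)^2 .$$
Thus $Y_t\le L(h_{<t})+2\Gamma_t^2$ for all large $t$. Step 3 would then start an escape, a contradiction. ∎

### Proof of Lemma 10

Choose $\delta>g$ such that countably many $(g,\delta)$-safe sets cannot cover $\mathcal E^\infty$, and fix $\delta'\in(g,\delta)$. Below, "safe" means $(g,\delta)$-safe.

The graph of a Borel function between Polish spaces is Borel, and every nonempty Borel subset of a Polish space is a continuous image of Baire space $\mathcal Z=\mathbb N^\infty$ [Kechris, 1995]. Applying this to the graph of $u$ gives a continuous surjection $\varphi:\mathcal Z\to\mathcal E^\infty$ such that $u\circ\varphi$ is continuous.

Call a cylinder $C\subseteq\mathcal Z$ *small* if countably many safe sets cover $\varphi(C)$, and *large* otherwise. Let $\mathcal Z_0$ be the set of points lying in no small cylinder. Then $\mathcal Z$ is large, and so is every cylinder that meets $\mathcal Z_0$. If $C$ is large, then $\varphi(C\cap\mathcal Z_0)$ is not safe, since the rest of $C$ is covered by countably many small cylinders.

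We construct large cylinders $C_v$ recursively, starting from $C_\emptyset=\mathcal Z$ and $t_\emptyset=0$. Given $C_v$ and $t_v$, the set $F=\varphi(C_v\cap\mathcal Z_0)$ is not safe. So there is $q_v\in N_g$ with
$$u_F(q_v)<c_v:=u(q_v)-\delta\,\Gamma(q_v).$$
Every cylinder around $q_v$ thus contains a point of $F$ with utility below $c_v$. In particular, $q_v$ lies in the closure of $\varphi(C_v)$.

Since $\Gamma(q_v)>0$, we can choose $t_{v1}>t_v$ so large that
$$\delta'\,\Gamma\big((q_v)_{<t_{v1}}\big)\le\delta\,\Gamma(q_v). \tag{8}$$
Put $t_{vn}:=t_{v1}+n-1$. For each $n$, pick $z_n\in C_v\cap\mathcal Z_0$ with $\varphi(z_n)\in[(q_v)_{<t_{vn}}]$ and $u(\varphi(z_n))<c_v$. By continuity, there is a cylinder $C_{vn}\subsetneq C_v$ around $z_n$ such that
$$\varphi(C_{vn})\subseteq[(q_v)_{<t_{vn}}]\qquad\text{and}\qquad u\circ\varphi<c_v\ \text{ on }C_{vn}. \tag{9}$$
This cylinder meets $\mathcal Z_0$, so it is large and the recursion continues.

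Along a branch $\alpha$, the cylinders shrink to a single point $z_\alpha$. Put $x_\alpha:=\varphi(z_\alpha)$. Property 1 holds by construction. Property 2 follows from the first part of (9), because cylinders are closed and $q_{vn}$ lies in the closure of $\varphi(C_{vn})$. Property 3 follows from the second part of (9) together with (8). ∎
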